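# A SHORT PROOF OF SHARP MINIMAX BIVARIATE DENSITY ESTIMATION FOR CENSORED LIFETIMES

Claude

*Autonomous unpublished manuscript*

Efromovich (2022) found the sharp minimax mean integrated squared error (MISE) for the joint density of two lifetimes under independent right censoring. The minimax is taken over shrinking anisotropic Sobolev neighborhoods of a pivotal density that is continuous and positive on a rectangle. We give a short, self-contained proof. The lower bound uses one smoothly modulated Gaussian prior, and adaptation follows from a deterministic inequality for Stein shrinkage. If the pivot has finite Sobolev norm and both survival functions are positive on the rectangle, a data-driven estimator attains the bound for all positive integer orders of smoothness. This estimator modifies the original one in a necessary way: the original attains the bound for eight pairs of orders, and an example shows that it fails for every other pair.

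*MSC2020 subject classifications:* 62G07, 62N02, 62C20.
*Keywords and phrases:* Adaptation, Pinsker constant, Stein shrinkage, survival analysis, van Trees inequality.

## 1. Introduction

Suppose that a bivariate density has $m_X$ derivatives in its first argument and $m_Y$ in its second. From $n$ direct observations it can be estimated with MISE of order $n^{-2\beta/(2\beta+1)}$, where

$$\beta:=m_Xm_Y/(m_X+m_Y).$$

In survival analysis the pair of interest $(X,Y)$ is censored by a pair $(C,D)$. One then observes $n$ independent copies $Z_l=(V_l,W_l,\Delta_l,\Gamma_l)$ of

$$Z:=(V,W,\Delta,\Gamma):=\big(\min(X,C),\min(Y,D),I(X\le C),I(Y\le D)\big).$$

Efromovich (2022), cited below as [E], identified the exact constant in the minimax MISE for this model. Theorem 1 of [E] is the lower bound, and Theorem 4 of [E] asserts that a data-driven estimator attains it. Our references are to the manuscript version of [E].

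The proof in [E] is the only one we know. As in Efromovich (2004), it divides the domain into a growing number of cells, joins local perturbations by flattop kernels, and allocates the Sobolev radius among the cells. Its final steps are taken from Pinsker (1980), Efromovich and Pinsker (1982), Efromovich (1985, 1989) and Kahane (1985). We use none of those steps and no lemma of [E]. Three observations replace them.

1. One smooth amplitude $w\approx(f_0/S)^{1/2}$, where $f_0$ is the pivot and $S$ is the censoring survival function, makes the Fisher information bounded by nearly the identity. No cells are needed. We apply the amplitude to a perturbation of the *survival function*. The marginal constraints then hold automatically, and censored pairs are seen to carry negligible information.
2. Stein's shrinkage map is Lipschitz, and its loss equals the best linear risk when the noise has its nominal length and is orthogonal to the signal. Adaptation therefore needs only a variance calculation.
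3. The same Lipschitz property absorbs the error of estimating $S$. A uniform rate suffices, with no expansion of the estimator of $S$.

Several ingredients are borrowed. The model, the constant, the blocks and the estimator of $S$ are from [E], and the local setting goes back to Golubev (1991). The prior variances are essentially those of Pinsker (1980). For the van Trees inequality see Gill and Levit (1995). Belitser and Levit (1995) and Galtchouk and Pergamenshchikov (2009) use it to obtain Pinsker constants. Lipschitz truncation of a Gaussian prior also appears in Rubin (2026). The geometry in the second observation is that of Stein (1956) and Brown and Zhao (2012). Oracle inequalities for blockwise shrinkage are proved in Cavalier and Tsybakov (2001) and, for densities, in Rigollet (2006) and Efromovich (2008).

One correction to [E] is required. Its Theorem 4 concerns a specific estimator, and for that estimator the assertion is false outside eight pairs $(m_X,m_Y)$. We prove it for those eight pairs and disprove it for the others. After two changes to the estimator, we prove it for all pairs.

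Section 2 states the lower bound, and Section 3 an oracle-estimator that attains it. Section 4 treats data-driven estimation. Section 5 gives the counterexample, and Section 6 contains the proofs.

We now fix notation. Let $m_X,m_Y$ be positive integers and $a,b,Q>0$. Put $R:=[0,a]\times[0,b]$, $q:=\lceil\ln(n+20)\rceil$ and $s:=\lceil\ln q\rceil$. The norm in $L_2(R)$ is $\|\cdot\|$, and the Euclidean norm is $|\cdot|$. The orthonormal cosine basis $\varphi_{ij}$, $i,j\ge0$, consists of the normalized functions $\cos(\pi ix/a)\cos(\pi jy/b)$. For $g=\sum g_{ij}\varphi_{ij}$ set

$$\|g\|_*^2:=\sum a_{ij}g_{ij}^2,\qquad a_{ij}:=1+(\pi i/a)^{2m_X}+(\pi j/b)^{2m_Y}.$$

The density of $(X,Y)$ is $f$, its coefficients are $\theta_{ij}:=\int_Rf\varphi_{ij}$, and $S(x,y):=\mathbb P(C>x,D>y)$. The coefficient of difficulty and the Pinsker constant are

$$d:=d(f):=\frac1{ab}\int_R\frac fS,\qquad P:=\Big[\frac{ab}{\pi^2}\Big]^{\frac{2\beta}{2\beta+1}}\Big[\frac Q{C_1}\Big]^{\frac1{2\beta+1}}C_2 .$$

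Here, with $\rho:=(u^{2m_X}+v^{2m_Y})^{1/2}$,

$$C_1:=\int_{u,v\ge0}\rho(1-\rho)_+\,du\,dv,\qquad C_2:=\int_{u,v\ge0}(1-\rho)_+\,du\,dv .$$

**Assumption 1.** *The pairs $(X,Y)$ and $(C,D)$ are independent. The lifetimes $C$ and $D$ have continuous distribution functions, and $S(a,b)>0$. The pivot $f_0$ is a density on $[0,\infty)^2$ that is continuous and positive on $R$.*

## 2. Sharp minimax lower bound

Let $R_n:=[(3s)^{-2},a(1-(3s)^{-2})]\times[(3s)^{-2},b(1-(3s)^{-2})]$. The local class $\mathcal F_n$ of [E] consists of the densities $f=f_0+g$ such that $g$ vanishes outside $R_n$ and

$$\|g\|_*^2\le Q,\qquad \|g\|_\infty\le q^{-1}\min_Rf_0,\qquad \int_0^ag(x,y)\,dx=\int_0^bg(x,y)\,dy=0 .$$

The normalized maximal risk of an estimator $\tilde f$ is

$$\mathcal R_n(\tilde f):=\sup_{f\in\mathcal F_n}[n/d(f)]^{2\beta/(2\beta+1)}\,\mathbb E_f\|\tilde f-f\|^2 .$$

**Theorem 1 (Lower bound).** *Under Assumption 1,*
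$$\inf_{\tilde f}\mathcal R_n(\tilde f)\ge P(1+o(1)).$$
*The infimum is over all estimators that may use the sample, $S$ and the class $\mathcal F_n$.*

The corresponding display (2.3) of [E] is printed with the opposite sign, although a lower bound is meant. Theorems 1 and 2 together give equality.

## 3. Sharp minimax oracle-estimator

Put $d_0:=d(f_0)$, and define Pinsker's weights $\mu_{ij}$ by

$$A:=\Big[\frac{\pi^2Qn}{abC_1d_0}\Big]^{\frac{2\beta}{2\beta+1}},\qquad \rho_{ij}:=(a_{ij}/A)^{1/2},\qquad \mu_{ij}:=(1-\rho_{ij})_+ .$$

An oracle that knows $S$ can use

$$\omega_l:=\frac{\Delta_l\Gamma_lI((V_l,W_l)\in R)}{S(V_l,W_l)},\qquad \theta^*_{ij}:=\frac1n\sum_{l=1}^n\omega_l\varphi_{ij}(V_l,W_l).$$

These statistics involve only uncensored pairs. Let $\theta_{0ij}$ be the coefficients of $f_0$.

**Theorem 2 (Uncensored pairs suffice).** *Under Assumption 1, the oracle-estimator $\bar f:=f_0+\sum\mu_{ij}(\theta^*_{ij}-\theta_{0ij})\varphi_{ij}$ satisfies $\mathcal R_n(\bar f)\le P(1+o(1))$.*

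## 4. Data-driven estimation

Following [E], estimate $S(x,y)$ by

$$\hat S(x,y):=\frac1n+\exp\Big\{-\sum_{k=1}^n\frac{(1-\Delta_k)I(V_k\le x)}{\sum_rI(V_r\ge V_k)}-\sum_{k=1}^n\frac{(1-\Gamma_k)I(V_k>x,W_k\le y)}{1+\sum_rI(V_r\ge x,W_r\ge W_k)}\Big\}.$$

Define $\hat\omega_l$ and $\hat\theta_{ij}$ as $\omega_l$ and $\theta^*_{ij}$, with $\hat S$ in place of $S$.

Let $b_k:=k-1$ for $1\le k\le q$, and $b_{q+k}:=b_{q+k-1}+\lceil(1+1/s)^k\rceil$ for $k\ge1$. Given a cutoff, let $J=b_{K+1}$ be the first term of this sequence that exceeds it. The *blocks* are the index sets

$$B=[b_k,b_{k+1})\times[b_{k'},b_{k'+1}),\qquad 1\le k,k'\le K .$$

A block is *low* if $k,k'\le q$. The low blocks make up $\{0,\dots,q\}^2$. We write $|B|$ for the size of a block, and $\theta_B,\hat\theta_B,\varphi_B$ for the vectors with coordinates indexed by $B$.

Stein's positive-part shrinkage map is

$$\eta(z,\sigma):=(1-\sigma^2/|z|^2)_+\,z,\qquad \eta(0,\sigma):=0 .$$

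Our estimator uses the cutoff $n^{1/3}$ and estimates the noise level separately in each block:

$$\hat f:=\sum_B\langle\eta(\hat\theta_B,\hat\sigma_B),\varphi_B\rangle,\qquad \hat\sigma_B^2:=\frac1{n^2}\sum_{l=1}^n\hat\omega_l^2\,|\varphi_B(V_l,W_l)|^2 .$$

It does not depend on $m_X,m_Y,Q,f_0$ or $S$, and it has no thresholds to tune.

**Theorem 3 (Sharp adaptation).** *Let Assumption 1 hold, let $\|f_0\|_*<\infty$, and let $\mathbb P_{f_0}(X>a,Y>b)>0$. Then $\mathcal R_n(\hat f)\le P(1+o(1))$ for all $m_X,m_Y$ and $Q$.*

These conditions are implied by those of [E], where the pivot has one more derivative in each variable.

The estimator (4.6) of [E], which we denote by $\check f$, uses the cutoff $n^{1/4}s$ and a common noise level:

$$\check\sigma_B^2:=\frac{|B|\hat d}n,\qquad \hat d:=\max\Big(\frac1q,\ \frac1{abn}\sum_l\hat\omega_l^2\Big).$$

Its coefficient vector is $\check\theta_B:=\hat\theta_B$ on low blocks. On the other blocks it is

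$$\check\theta_B:=\eta(\hat\theta_B,\check\sigma_B)\,I\big(|\hat\theta_B|^2>(1+t_B)\check\sigma_B^2\big),\qquad t_B:=1/\ln\ln((k+20)(k'+20)).$$

**Theorem 4 (The original estimator).** *Let the conditions of Theorem 3 hold. Suppose that $m_X=m_Y=1$, or that $\min(m_X,m_Y)=2$ and $\max(m_X,m_Y)\le5$. Then $\mathcal R_n(\check f)\le P(1+o(1))$.*

## 5. Example

The restriction in Theorem 4 cannot be weakened.

**Proposition 1.** *Let $a=b=1$, let $f_0$ be uniform on $[0,2]^2$, and let $S(x,y)=e^{-x-y}$. Then $\mathcal R_n(\check f)\to\infty$ for every $Q>0$ and every pair $(m_X,m_Y)$ not covered by Theorem 4.*

This example satisfies all assumptions of [E]. An excluded pair is of one of two kinds.

- If $\min(m_X,m_Y)=1<\max(m_X,m_Y)$, the cutoff $n^{1/4}s$ discards frequencies that matter.
- If $\beta\ge3/2$, the common noise level is at fault. The variance of $\theta^*_{ij}$ is guaranteed to be close to $d/n$ only when *both* indices are large. In the example, $\check f$ retains too much noise along the line $j=1$.

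The two changes made in $\hat f$ remove these two defects.

## 6. Proofs

Throughout, $n$ is large and $c$ denotes positive constants. Constants and $o(\cdot)$ terms are uniform in $f\in\mathcal F_n$, in the indices and in the blocks. Besides elementary analysis we use three classical facts.

- If $\xi$ is a standard normal vector and $\nu$ is $\epsilon$-Lipschitz, then $\operatorname{Var}\nu(\xi)\le\epsilon^2$. This is the Gaussian Poincaré inequality; see Boucheron, Lugosi and Massart (2013).
- A mean of $n$ independent variables with values in $[0,c]$ deviates from its expectation by more than $t$ with probability at most $2e^{-2nt^2/c^2}$ (Hoeffding, 1963).
- The Dirichlet kernel satisfies $\int_{-\pi}^\pi|1+2\sum_{1\le k<J}\cos kt|\,dt\le c\ln J$ for $J\ge2$ (Zygmund, 1959).

**Preliminary calculations.** Put

$$r_n:=(d_0/n)^{\frac{2\beta}{2\beta+1}},\qquad N_X:=A^{\frac1{2m_X}},\qquad N_Y:=A^{\frac1{2m_Y}},\qquad N:=N_XN_Y .$$

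Then $N\asymp n^{1/(2\beta+1)}\le n^{1/2}$ and $r_n\asymp N/n\asymp1/A$. Since $|f/f_0-1|\le1/q$ on $R$, we have $d(f)/d_0\to1$. It therefore suffices to compare the MISE with $Pr_n$.

Indices with $\rho_{ij}\le2$ satisfy $i\le cN_X$ and $j\le cN_Y$. There are $O(N)$ of them, and only $o(N)$ of them have $\min(i,j)<q$. Riemann sums over the points $(\pi i/(aN_X),\pi j/(bN_Y))$ give

$$\sum\rho_{ij}\mu_{ij}\sim\frac{abN}{\pi^2}C_1,\qquad \sum\mu_{ij}\sim\frac{abN}{\pi^2}C_2 .$$

By the definitions of $A$ and $P$, this means

$$\frac{d_0}n\sum\rho_{ij}\mu_{ij}\sim\frac QA,\qquad \frac{d_0}n\sum\mu_{ij}\sim Pr_n. \tag{6.1}$$

For integrable $h$, the Riemann–Lebesgue lemma gives

$$\int_Rh\varphi_{ij}^2\to\frac1{ab}\int_Rh\quad\text{as }\min(i,j)\to\infty. \tag{6.2}$$

The same holds if either cosine in $\varphi_{ij}$ is replaced by a sine.

Set $d_{ij}:=\int_R(f/S)\varphi_{ij}^2$. Then $1/c\le d_{ij}\le c$, and $d_{ij}=d_0+o(1)$ for $i,j\ge q$. Since $\mu_{ij}^2+\rho_{ij}\mu_{ij}=\mu_{ij}$, relation (6.1) yields

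$$\frac QA+\frac1n\sum\mu_{ij}^2d_{ij}=Pr_n(1+o(1)). \tag{6.3}$$

**Proof of Theorem 1.** Fix a nonzero smooth function $w\ge0$, compactly supported in the interior of $R$, with $w^2\le f_0/S$. Then $d_w:=(ab)^{-1}\|w\|^2<d_0$. Because $f_0/S$ is continuous and positive, $d_w$ can be made arbitrarily close to $d_0$. We show that the minimax MISE is at least $(d_w/d_0)Pr_n(1+o(1))$, which proves the theorem. Constants may now depend on $w$.

*Step 1. Perturbations.* For a finite linear combination $h$ of the $\varphi_{ij}$ with $i,j\ge q$, define

$$H(x,y):=\int_0^x\!\!\int_0^yh,\qquad G:=wH,\qquad g:=\mathcal Mh:=\partial_x\partial_yG .$$

The function $g$ is smooth, vanishes outside $R_n$ for large $n$, and integrates to zero in each variable.

The function $H$ is a sine polynomial with all frequencies at least $q$. By Parseval's identity, each further differentiation of $H$ multiplies the $L_2$ norm by at least $q/c$. So for fixed $r,t\ge0$, Leibniz's rule gives

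$$\|\partial_x^r\partial_y^tg-w\,\partial_x^r\partial_y^th\|\le\frac cq\|\partial_x^r\partial_y^th\|,\qquad \|\partial_xG\|+\|\partial_yG\|\le\frac cq\|h\|. \tag{6.4}$$

Integration by parts shows that $\|g\|_*^2=\|g\|^2+\|\partial_x^{m_X}g\|^2+\|\partial_y^{m_Y}g\|^2$, and the same identity holds for $h$. Hence $\|\mathcal Mh\|_*\le c\|h\|_*$. For $e_{ij}:=\mathcal M\varphi_{ij}$, relations (6.2) and (6.4) and Leibniz's rule give

$$\|e_{ij}\|^2=d_w+o(1),\qquad \|e_{ij}\|_*^2=a_{ij}(d_w+o(1)),\qquad |\partial_x^r\partial_y^te_{ij}|\le c\,i^rj^t. \tag{6.5}$$

*Step 2. Information in one observation.* Let $\mathbb E_0$ denote expectation under $f_0$, and put $\ell_h(Z):=\mathbb E_0\{(g/f_0)(X,Y)\mid Z\}$. This is linear in $h$ and has mean zero. If $|g|\le f_0/q$, then $|\ell_h|\le1/q$, and $1+\ell_h$ is the likelihood ratio of $Z$ under $f_0+g$ with respect to $f_0$.

For $(\Delta,\Gamma)=(1,1),(1,0),(0,1),(0,0)$ respectively, $\ell_h$ equals

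$$\frac{g(V,W)}{f_0(V,W)},\qquad \frac{-\partial_xG(V,W)}{\int_W^\infty f_0(V,t)\,dt},\qquad \frac{-\partial_yG(V,W)}{\int_V^\infty f_0(t,W)\,dt},\qquad \frac{G(V,W)}{\int_V^\infty\!\int_W^\infty f_0}.$$

All four denominators are bounded away from zero on the support of $w$. Conditioning on $(C,D)$, we obtain

$$\mathbb E_0\ell_h^2\le\int_R\frac{g^2S}{f_0}+c\Big[\sup_y\int(\partial_xG)^2dx+\sup_x\int(\partial_yG)^2dy+\sup G^2\Big].$$

The first term is at most $(1+c/q)\|h\|^2$, by (6.4) and $w^2S\le f_0$.

Next, $\partial_y(\partial_xG)^2=2g\,\partial_xG$. So the first supremum is at most $2\|g\|\,\|\partial_xG\|\le c\|h\|^2/q$. The second is symmetric. The third is at most $a$ times the first, by the Cauchy–Schwarz inequality. Thus

$$\mathbb E_0\ell_h^2\le(1+c/q)\|h\|^2. \tag{6.6}$$

*Step 3. The prior.* Let $\mathcal I:=\{(i,j):i,j\ge q,\ \rho_{ij}<1\}$. On this set put $\tau_{ij}^2:=\mu_{ij}/[n(\rho_{ij}+1/q)]$. Then

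$$n\tau_{ij}^2\le q,\qquad a_{ij}\tau_{ij}^2\le\frac An\rho_{ij}\mu_{ij}\le\frac cN,\qquad \frac{\tau_{ij}^2}{1+n\tau_{ij}^2}=\frac{\mu_{ij}}{n(1+1/q)}. \tag{6.7}$$

For $u\in\mathbb R^{\mathcal I}$ let $h_u:=\sum\tau_{ij}u_{ij}\varphi_{ij}$, $g_u:=\mathcal Mh_u$ and $f_u:=f_0+g_u$. Consider the norm

$$\nu(u):=Q^{-1/2}\|g_u\|_*+q\|g_u\|_\infty/\min_Rf_0 .$$

If $\nu(u)\le1$, then $f_u\in\mathcal F_n$. By (6.5) and (6.7), $\|g_u\|_*\le cN^{-1/2}|u|$ and $\|g_u\|_\infty\le c(qN/n)^{1/2}|u|$. So $\nu$ is $\epsilon_n$-Lipschitz with $\epsilon_n\to0$.

Let $\xi$ be standard normal in $\mathbb R^{\mathcal I}$, with density $\gamma$. Relations (6.1), (6.5) and (6.7) give

$$\mathbb E\|g_\xi\|_*^2=\sum\tau_{ij}^2\|e_{ij}\|_*^2\le Qd_w/d_0+o(1).$$

For $r,t\in\{0,1\}$, the value of $\partial_x^r\partial_y^tg_\xi$ at any point is centered normal with standard deviation at most $c(qN/n)^{1/2}N_X^rN_Y^t$. Write $g_\xi^4$ as the integral of its mixed derivative and apply Hölder's inequality:

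$$\mathbb E\|g_\xi\|_\infty^4\le\int_R\mathbb E\big|4g_\xi^3\,\partial_x\partial_yg_\xi+12g_\xi^2\,\partial_xg_\xi\,\partial_yg_\xi\big|\le c(qN/n)^2N\le cq^2n^{-1/2}.$$

Therefore $\limsup\mathbb E\nu(\xi)\le(d_w/d_0)^{1/2}=:1-2\delta$, where $\delta>0$. The Poincaré and Chebyshev inequalities give $\mathbb P(\nu(\xi)\le1-\delta)\to1$.

Define the prior density $p$ by

$$\chi:=\min\{1,(1-\nu)_+/\delta\},\qquad p:=\chi^2\gamma/\mathbb E\chi^2(\xi).$$

It is Lipschitz and supported on the compact set $\{\nu\le1\}$. Moreover, $\mathbb E\chi^2(\xi)\to1$ and $\chi$ is $(\epsilon_n/\delta)$-Lipschitz. So in every direction $v$,

$$\int(\partial_v\ln p)^2p\le\frac{\mathbb E\big(2\partial_v\chi(\xi)-\chi(\xi)\langle v,\xi\rangle\big)^2}{\mathbb E\chi^2(\xi)}\le(1+o(1))|v|^2. \tag{6.8}$$

*Step 4. The van Trees argument.* Draw $u$ from $p$, and then the sample from $f_u$. The joint density with respect to $du\times\mathbb P_{f_0}^{\,n}$ is $\Lambda:=p(u)\prod_l(1+\ell_{h_u}(Z_l))$. Its score in direction $v$ is

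$$U_v:=\partial_v\ln\Lambda=\partial_v\ln p(u)+\sum_l\frac{\ell_{h_v}(Z_l)}{1+\ell_{h_u}(Z_l)} .$$

Given $u$, the terms of the sum are independent and centered. Thus (6.6) and (6.8) give, uniformly in $v$,

$$\mathbb EU_v^2\le(1+o(1))\sum(1+n\tau_{ij}^2)v_{ij}^2 .$$

Fix $(x,y)\in R$ and take $v_{ij}:=\tau_{ij}e_{ij}(x,y)/(1+n\tau_{ij}^2)$. Then the last sum and $\partial_vf_u(x,y)$ both equal

$$\Upsilon(x,y):=\sum_{\mathcal I}\frac{\tau_{ij}^2e_{ij}^2(x,y)}{1+n\tau_{ij}^2}.$$

We may assume that $\tilde f(x,y)$ has a finite second moment. Integration by parts in $u$ gives $\mathbb E\{(\tilde f-f_u)(x,y)\,U_v\}=\Upsilon(x,y)$. By the Cauchy–Schwarz inequality,

$$\mathbb E(\tilde f-f_u)^2(x,y)\ge(1-o(1))\Upsilon(x,y).$$

Integrate over $R$ and use (6.5), (6.7) and (6.1):

$$\sup_{f\in\mathcal F_n}\mathbb E_f\|\tilde f-f\|^2\ge(1-o(1))\frac{d_w}n\sum_{\mathcal I}\mu_{ij}=\frac{d_w}{d_0}Pr_n(1+o(1)).\qquad\square$$

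**Proof of Theorem 2.** Uncensored pairs have subdensity $fS$. Hence, for bounded $h$,

$$\mathbb E\{\omega_lh(V_l,W_l)\}=\int_Rhf,\qquad \mathbb E\{\omega_l^2h(V_l,W_l)\}=\int_Rhf/S. \tag{6.9}$$

So $\theta^*_{ij}$ is unbiased, with variance at most $d_{ij}/n$. Since $(1-\mu_{ij})^2\le a_{ij}/A$, the squared bias of $\bar f$ is at most $\|f-f_0\|_*^2/A\le Q/A$. Now apply (6.3). $\square$

**Proof of Theorem 3.** We need three lemmas. The first is deterministic.

**Lemma 1.** *Let $\theta,z\in\mathbb R^L$, and let $u$ be a unit vector with $\theta=|\theta|u$. Let $\sigma>0$, $\hat\sigma\ge0$ and $0\le\lambda\le1$. Then*

$$|\eta(z,\hat\sigma)-\theta|\le\big[(1-\lambda)^2|\theta|^2+\lambda^2\sigma^2\big]^{1/2}+4|\langle z-\theta,u\rangle|+2\big||z-\theta|-\sigma\big|+2|\hat\sigma-\sigma| .$$

*Proof.* The map $\eta$ is continuous and vanishes for $|z|\le\sigma$. For $|z|>\sigma$, its Jacobian in $z$ is symmetric with eigenvalues $1\pm\sigma^2/|z|^2$, and its derivative in $\sigma$ has length $2\sigma/|z|$. So $\eta$ is 2-Lipschitz in each argument.

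Append a zero coordinate if $L=1$. Write $z-\theta=\alpha u+\varepsilon'$ with $\varepsilon'\perp u$. Choose $\varepsilon^\circ\perp u$ of length $\sigma$ in the direction of $\varepsilon'$, or in any such direction if $\varepsilon'=0$. Then

$$|z-(\theta+\varepsilon^\circ)|\le|\alpha|+\big||\varepsilon'|-\sigma\big|\le2|\alpha|+\big||z-\theta|-\sigma\big| .$$

At the point $\theta+\varepsilon^\circ$ the shrinkage factor is $\lambda^\circ=|\theta|^2/(|\theta|^2+\sigma^2)$. Hence

$$|\eta(\theta+\varepsilon^\circ,\sigma)-\theta|^2=(1-\lambda^\circ)^2|\theta|^2+(\lambda^\circ)^2\sigma^2 .$$

This is the minimum over $\lambda$ of $(1-\lambda)^2|\theta|^2+\lambda^2\sigma^2$. The Lipschitz property completes the proof. $\square$

**Lemma 2.** *Under the conditions of Theorem 3, there is an event $\Omega$ with $\mathbb P(\Omega^c)\le cn^2e^{-q^2/c}$ on which $|\hat\omega_l-\omega_l|\le cqn^{-1/2}\omega_l$ for all $l$.*

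*Proof.* Let $\Psi(x,y):=\mathbb P(V\ge x,W\ge y)=\mathbb P(X>x,Y>y)S(x,y)$. On $R$ it is at least $\Psi(a,b)>0$. This bound does not depend on $f\in\mathcal F_n$, because $f=f_0$ outside $R$. For $(x,y)\in R$ consider the uniformly bounded variables

$$\zeta_k(x,y):=\frac{(1-\Delta_k)I(V_k\le x)}{\Psi(V_k,0)}+\frac{(1-\Gamma_k)I(V_k>x,W_k\le y)}{\Psi(x,W_k)} .$$

By independence, the survival function of $(X,Y)$ cancels in the expectation. Since $S$ is continuous,

$$\mathbb E\zeta_k(x,y)=-\int_0^x\frac{S(dt,0)}{S(t,0)}-\int_0^y\frac{S(x,dt)}{S(x,t)}=-\ln S(x,y).$$

Let $\bar\zeta$ be the sample mean of the $\zeta_k$, and let $\bar\Psi$ be the empirical version of $\Psi$. Define $\Omega$ as the event that $|\bar\zeta+\ln S|$ and $|\bar\Psi-\Psi|$ are at most $qn^{-1/2}$ at all points $(V_l,W_k)$ and $(V_k,0)$ that lie in $R$.

There are $O(n^2)$ such points, and each depends on at most two observations. Condition on those observations and apply Hoeffding's inequality to the others. This gives the bound on $\mathbb P(\Omega^c)$.

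Now let $(V_l,W_l)\in R$. The denominators of the nonzero terms in $\hat S(V_l,W_l)$ are $n\bar\Psi(V_k,0)$ and $1+n\bar\Psi(V_l,W_k)$, with arguments in $R$. On $\Omega$ the exponent is therefore within $cqn^{-1/2}$ of $-\bar\zeta(V_l,W_l)$, and hence of $\ln S(V_l,W_l)$. Since $S\ge S(a,b)>0$ on $R$, the lemma follows. $\square$

We record the properties of the blocks. Summing a geometric series gives $b_{q+k-1}\ge q-s-2+s(1+1/s)^k\ge s(1+1/s)^k$ for $k\ge1$. Consequently, for either cutoff,

$$b_{k+1}-1\le(1+1/s)b_k,\qquad K\le cq^2,\qquad J^2\le n, \tag{6.10}$$

and $J$ has the order of the cutoff.

Put $\sigma_B^2:=n^{-1}\sum_Bd_{ij}$, and choose unit vectors $u_B$ with $\theta_B=|\theta_B|u_B$. The error terms of Lemma 1 are collected in

$$\mathcal E_B:=|\langle\hat\theta_B-\theta_B,u_B\rangle|+\big||\hat\theta_B-\theta_B|-\sigma_B\big|+|\hat\sigma_B-\sigma_B| .$$

**Lemma 3.** *Under the conditions of Theorem 3, and for either cutoff, $\mathbb E\sum_B\mathcal E_B^2\le cq^4/n$.*

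*Proof.* First use the true weights $\omega_l$, and mark the resulting quantities with a star. Fix a block and put $L:=|B|\le n$. The vectors $\psi_l:=\omega_l\varphi_B(V_l,W_l)-\theta_B$ are independent and centered. They satisfy $|\psi_l|^2\le cL$, and by (6.9) their covariance matrix is at most $c$ times the identity.

For $\varepsilon:=\theta^*_B-\theta_B=n^{-1}\sum\psi_l$ it follows that $\mathbb E\langle\varepsilon,u_B\rangle^2\le c/n$. Also $\mathbb E|\varepsilon|^2=\sigma_B^2-|\theta_B|^2/n$, and

$$\operatorname{Var}|\varepsilon|^2\le n^{-3}\mathbb E|\psi_1|^4+2n^{-2}\mathbb E\langle\psi_1,\psi_2\rangle^2\le cL/n^2 .$$

The statistic $\sigma_B^{*2}$ has mean $\sigma_B^2$ and variance at most $cL^2/n^3\le cL/n^2$.

Now use $|t-\sigma_B|\le|t^2-\sigma_B^2|/\sigma_B$ for $t\ge0$, together with $\sigma_B^2\ge L/(cn)$ and $|\theta_B|\le c$. This gives $\mathbb E\mathcal E_B^{*2}\le c/n$. There are at most $cq^4$ blocks, so the starred sum satisfies the claim.

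Passing to $\hat\omega_l$ changes $\mathcal E_B$ by at most $2|\hat\theta_B-\theta^*_B|+|\hat\sigma_B-\sigma^*_B|$. Off $\Omega$, all these quantities are bounded by a fixed power of $n$, because $\hat\omega_l\le n$. By Lemma 2 their contribution is $o(1/n)$. On $\Omega$,

$$\sum_B(\hat\sigma_B-\sigma_B^*)^2\le\frac{cq^2}n\sum_B\sigma_B^{*2}\le\frac{cq^2}n\cdot\frac{J^2}n\le\frac{cq^2}n .$$

For the coefficients, write $T_l:=(V_l,W_l)$ and $\mathcal K(T,T'):=\sum_{i,j<J}\varphi_{ij}(T)\varphi_{ij}(T')$. On $\Omega$,

$$\sum_B|\hat\theta_B-\theta_B^*|^2=\frac1{n^2}\sum_{l,k}(\hat\omega_l-\omega_l)(\hat\omega_k-\omega_k)\mathcal K(T_l,T_k)\le\frac{cq^2}n\cdot\frac1{n^2}\sum_{l,k}\omega_l\omega_k|\mathcal K(T_l,T_k)| .$$

The kernel $\mathcal K$ is a product of two factors, each a constant multiple of a sum of two Dirichlet kernels. By (6.9), the last double average has expectation at most $cJ^2/n+c\int_R\int_R|\mathcal K|\le cq^2$. $\square$

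We return to Theorem 3. Let $\lambda_{ij}\in[0,1]$ be deterministic weights that are constant on each block and zero outside the blocks. Apply Lemma 1 in each block, then Parseval's identity, Minkowski's inequality and Lemma 3. We obtain the oracle inequality

$$\big(\mathbb E\|\hat f-f\|^2\big)^{1/2}\le\Big(\sum_{i,j}\big[(1-\lambda_{ij})^2\theta_{ij}^2+\lambda_{ij}^2d_{ij}/n\big]\Big)^{1/2}+cq^2n^{-1/2}. \tag{6.11}$$

The last term is $o(r_n^{1/2})$. Choose the weight $\lambda_B:=1$ on low blocks and $\lambda_B:=\max_B\mu_{ij}$ on the other blocks.

*Bias.* We have

$$N_X\asymp n^{m_Y/(2m_Xm_Y+m_X+m_Y)}, \tag{6.12}$$

and symmetrically for $N_Y$. Both exponents are less than $1/3$, so $\mu_{ij}=0$ outside the blocks. Hence $\lambda_{ij}\ge\mu_{ij}$ everywhere, and

$$\sum(1-\lambda_{ij})^2\theta_{ij}^2\le\frac1A\sum_{\max(i,j)>q}a_{ij}\theta_{ij}^2\le\frac{(Q^{1/2}+o(1))^2}A .$$

The last step uses $\|f-f_0\|_*^2\le Q$ and the vanishing tail of the series $\|f_0\|_*^2$.

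*Variance.* By (6.10), $\rho_{ij}$ varies within a block by a factor of at most $1+c/s$. Outside the low blocks this gives

$$\lambda_{ij}\le\mu_{ij}+cs^{-1}I(\rho_{ij}\le2).$$

There are $O(N)$ indices with $\rho_{ij}\le2$, and the low blocks contain $o(N)$ indices. So $\sum\lambda_{ij}^2d_{ij}\le\sum\mu_{ij}^2d_{ij}+o(N)$.

By (6.3), the sum in (6.11) is at most $Pr_n(1+o(1))$. $\square$

**Proof of Theorem 4.** Now $J\asymp n^{1/4}s$. For the stated pairs, (6.12) gives $\max(N_X,N_Y)=o(J)$. So the weights $\lambda_B$ just chosen still bound the sum in (6.11) by $Pr_n(1+o(1))$. For every block we claim that

$$|\check\theta_B-\theta_B|\le\big[(1-\lambda_B)^2|\theta_B|^2+\lambda_B^2\sigma_B^2\big]^{1/2}+4\mathcal E_B+2|\check\sigma_B-\sigma_B|+t_B\check\sigma_BI(\lambda_B>0,\ B\text{ not low}).$$

On a low block this follows from $|\hat\theta_B-\theta_B|\le\sigma_B+\mathcal E_B$. If $\lambda_B=0$ and the threshold removes the block, the left side equals the first term on the right. In the remaining cases it follows from Lemma 1, since thresholding moves $\eta(\hat\theta_B,\check\sigma_B)$ by at most $t_B\check\sigma_B$.

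It remains to show that the last two terms contribute $o(r_n)$ to the MISE. By (6.9) and Lemma 2,

$$\mathbb E(\hat d-d)^2\le cq^2/n. \tag{6.13}$$

Outside the low blocks, $t_B\le1/\ln\ln q\to0$. The blocks with $\lambda_B>0$ contain $O(N)$ indices. So the threshold term contributes $o(N/n)=o(r_n)$.

By the double-angle formula, $d_{ij}-d$ is a linear combination, with bounded coefficients, of the Fourier coefficients of $f/S$ with indices $(2i,0)$, $(0,2j)$ and $(2i,2j)$. The index $(0,0)$ does not occur. Bessel's inequality gives $\sum_{i,j<J}(d_{ij}-d)^2\le cJ$. Therefore

$$\mathbb E\sum_B(\check\sigma_B-\sigma_B)^2\le\frac1n\sum_{i,j<J}\mathbb E\big(\hat d^{1/2}-d_{ij}^{1/2}\big)^2\le\frac cn\Big(\frac{J^2q^2}n+J\Big)\le csn^{-3/4}.$$

This is $o(r_n)$, because $\beta<3/2$ for the stated pairs. $\square$

**Proof of Proposition 1.** In the example, $\theta_{0ij}=0$ unless $i=j=0$. Again $J\asymp n^{1/4}s$.

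Suppose first that $m_X=1<m_Y$; the transposed case is symmetric. Take $e_{ij}$ from Step 1 of the proof of Theorem 1. By (6.5), $f:=f_0+\kappa e_{Jq}/J$ belongs to $\mathcal F_n$ if $\kappa>0$ is a small constant. By (6.2) and (6.4), $\theta_{Jq}=\kappa J^{-1}(\int_Rw+o(1))$.

The estimator $\check f$ has no term with $i=J$. So its MISE is at least $\theta_{Jq}^2\asymp s^{-2}n^{-1/2}$. Here $\beta\ge2/3$, so $r_n\le cn^{-4/7}$, and the ratio diverges.

Suppose next that $\beta\ge3/2$, and take $f=f_0$. For $i\ge1$,

$$\int_0^1e^x\,2\cos^2(\pi ix)\,dx=(e-1)\Big(1+\frac1{1+4\pi^2i^2}\Big).$$

Hence $d_{i1}\ge(1+\kappa_0)d$, where $\kappa_0:=1/(1+4\pi^2)$.

Consider the blocks $[b_k,b_{k+1})\times\{1\}$ with $q<k\le K$. They contain $J':=J-q-1$ indices, and $\theta_B=0$ on each of them. Whether or not the threshold removes such a block,

$$|\check\theta_B|\ge|\hat\theta_B|-(1+t_B)\check\sigma_B\ge\sigma_B-\mathcal E_B-(1+t_B)\check\sigma_B .$$

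Minkowski's inequality over these blocks, Lemma 3 and (6.13) give

$$\big(\mathbb E\|\check f-f_0\|^2\big)^{1/2}\ge\big(\sqrt{1+\kappa_0}-1-o(1)\big)(J'd/n)^{1/2}-cq^2n^{-1/2}.$$

So the MISE is at least $sn^{-3/4}/c$, while $r_n\le cn^{-3/4}$. Since $s\to\infty$, the ratio diverges. $\square$

## REFERENCES

[1] Belitser, E. and Levit, B. (1995). On minimax filtering over ellipsoids. *Math. Methods Statist.* **4** 259–273.

[2] Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford Univ. Press.

[3] Brown, L. and Zhao, L. (2012). A geometrical explanation of Stein shrinkage. *Statist. Sci.* **27** 24–30.

[4] Cavalier, L. and Tsybakov, A. (2001). Penalized blockwise Stein's method, monotone oracles and sharp adaptive estimation. *Math. Methods Statist.* **10** 247–282.

[5] Efromovich, S. (1985). Nonparametric estimation of a density of unknown smoothness. *Theory Probab. Appl.* **30** 557–568.

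[6] Efromovich, S. (1989). On sequential nonparametric estimation of a density. *Theory Probab. Appl.* **34** 228–239.

[7] Efromovich, S. (2004). Density estimation for biased data. *Ann. Statist.* **32** 1137–1161.

[8] Efromovich, S. (2008). Adaptive estimation of and oracle inequalities for probability densities and characteristic functions. *Ann. Statist.* **36** 1127–1155.

[9] Efromovich, S. (2022). Nonparametric bivariate density estimation for censored lifetimes. *Ann. Statist.* **50** 2767–2792.

[10] Efromovich, S. and Pinsker, M. (1982). Estimation of a square integrable probability density of a random variable. *Probl. Inf. Transm.* **18**.

[11] Galtchouk, L. and Pergamenshchikov, S. (2009). Adaptive asymptotically efficient estimation in heteroscedastic nonparametric regression. *J. Korean Statist. Soc.* **38** 305–322.

[12] Gill, R. and Levit, B. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

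[13] Golubev, G. K. (1991). LAN in problems of nonparametric estimation of functions and lower bounds for quadratic risks. *Theory Probab. Appl.* **36** 152–157.

[14] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA* **58** 13–30.

[15] Kahane, J.-P. (1985). *Some Random Series of Functions*, 2nd ed. Cambridge Univ. Press.

[16] Pinsker, M. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.* **16** 120–133.

[17] Rigollet, P. (2006). Adaptive density estimation using the blockwise Stein method. *Bernoulli* **12** 351–370.

[18] Rubin, R. (2026). Sample complexity of learning fermionic and bosonic Gaussian states with single-copy and entangled measurements. arXiv:2611.13428.

[19] Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Proc. Third Berkeley Symp.* **1** 197–206.

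[20] Zygmund, A. (1959). *Trigonometric Series*, Vol. I, 2nd ed. Cambridge Univ. Press.
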